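\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath}
\numberwithin{equation}{section}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemm}{Lemma}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{assumptions}{Assumptions}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{rema}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\eps}{\varepsilon}
\newcommand{\sd}{\mathbf d}
\newcommand{\co}{\operatorname{co}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\Lloc}{\mathcal L_{\rm loc}}

\title[Infinite horizon control with moving constraints]{Infinite horizon control with moving state constraints: a short proof under a corrected inward pointing condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

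\begin{document}

\begin{abstract}
Basco (2023) stated that, for a class of discounted control problems with time-dependent state constraints and a large discount factor, the value function is Lipschitz continuous in the state, vanishes at infinity along feasible trajectories, and is unchanged by relaxation. We give a short proof of this theorem and of the neighboring trajectory estimate behind it, after one necessary correction. A one-dimensional example shows that both results are false as printed, because their inward pointing condition ignores the speed at which the constraint set shrinks. We add this speed to the condition and strengthen no other hypothesis; for sets that do not shrink, nothing is added. The constraint set is Lipschitz in time. The data are Lipschitz in the state with linear growth and, near the boundary, bounded and left absolutely continuous in time. One explicit construction replaces the case distinctions, the viability theorem and the two approximation arguments of the original proof.
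\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

Discounted problems on an infinite horizon are a standard model for long-term decisions in economics, engineering and reinforcement learning. In many of them the state has to stay in a region $\Omega(t)$ that changes with time. Before dynamic programming can be used, one needs to know that feasible trajectories exist, that the value function $V$ is regular, and that $V$ agrees with the value function $V^\star$ of the convexified problem.

These questions are usually reduced to a distance estimate: a trajectory that violates the constraint by at most $\varrho$ lies within $O(\varrho)$ of a feasible one. The basic idea is due to Soner \cite{Soner}. One moves inward for a time proportional to $\varrho$ and then repeats the original motion with that delay. Constrained versions of the Filippov and Filippov--Wa\.zewski theorems were obtained in \cite{FoRa,FrRa}. Bettiol, Frankowska and Vinter \cite{BFV} treated nonconvex velocity sets that are only left absolutely continuous in time, with the inward velocity taken from the convex hull; see \cite{BV} for data of bounded variation. Basco and Frankowska \cite{BF} carried this method to the infinite horizon for a fixed constraint set, and Basco \cite{Basco} to moving sets.

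The proof in \cite{Basco}, which follows \cite{BFV,BF}, has several layers. The estimate is first proved for convex velocity sets, in three cases, one of which needs a viability theorem for tubes \cite{BascoJMAA}. Convexity is then removed by gluing infinitely many approximations and passing to a limit. A further iteration reaches the infinite horizon. Finally, $V=V^\star$ is obtained by an induction based on the dynamic programming principle.

In this paper we prove the main results of \cite{Basco}, namely its Theorems 4.1, 4.2 and 5.1, from a single lemma. A correction comes first. The inward pointing condition of \cite{Basco} asks for a velocity $v$ with $\langle\nabla h_i,v\rangle\le-r$, where the $h_i$ are the nearly active constraint functions. Example \ref{ex} shows that Theorems 4.1 and 5.1 of that paper fail under this condition, even if every initial state is viable. We ask instead for
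\[
\langle\nabla h_i,v\rangle+\ell\,|\nabla h_i|\le-r,
\]
where $\ell$ bounds the speed at which $\Omega(t)$ shrinks. This is the original condition when $\ell=0$, and the example shows that $\ell$ cannot be replaced by a smaller multiple of itself. Under this condition and the remaining hypotheses of \cite{Basco}, recalled in Assumptions \ref{ass:h}, \ref{ass:F} and \ref{ass:fL}, we obtain all the conclusions of the three theorems.

Soner's delay remains the core of the argument. Its error is estimated with the theorems of Filippov and Fubini as in \cite{BFV}, and the discount is handled by an integration by parts as in \cite{BF,Basco}. The simplification comes from three changes.
\begin{itemize}
\item The convexified inward velocity is replaced, before Filippov's theorem is applied, by an explicit switching law on a geometric sequence of intervals. Chattering is classical, and intervals accumulating at the initial time also occur in \cite{BFV,Basco}. Placed at this point, the switching removes the gluing and the passage to the limit.
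\item The delay is capped at the length of the time step. One formula then covers violations of every size, and viability becomes a consequence.
\item The lemma takes a \emph{relaxed} trajectory and returns an \emph{ordinary} one from any feasible initial point. For large discount factors $\lambda$ this gives
\[
V(t,x_1)\le V^\star(t,x_0)+b\,e^{-\lambda t}|x_1-x_0|,
\]
which contains both the Lipschitz estimate and the equality $V=V^\star$.
\end{itemize}

The paper is organized as follows. Section \ref{sec:2} states the problem and the classical facts that we use, none of which involves state constraints. Section \ref{sec:3} discusses the inward pointing condition. Section \ref{sec:4} contains the construction and the distance estimate, and Section \ref{sec:5} applies them to the value function.

\section{Formulation of the Problem and Background}\label{sec:2}

For $\lambda>0$, $t\ge0$ and $x_0\in\R^n$ we consider the problem
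\begin{equation}\tag{$\mathcal P$}
\begin{aligned}
\text{minimize}\quad&\int_t^{\infty}e^{-\lambda s}\,{\bf L}(s,x(s),u(s))\,ds\\
\text{subject to}\quad&x'(s)={\bf f}(s,x(s),u(s)),\quad u(s)\in U(s)\quad\text{a.e. }s\ge t,\\
&x(t)=x_0,\\
&h_i(s,x(s))\le0\quad\forall s\ge t,\ i=1,\dots,m.
\end{aligned}
\end{equation}
Controls are Lebesgue measurable, and $U$ is a measurable set-valued map with nonempty closed values in a Euclidean space. The infimum is denoted by $V(t,x_0)$. We put
\[
\Omega_i(t)=\{x:h_i(t,x)\le0\},\qquad\Omega(t)=\bigcap_{i=1}^m\Omega_i(t).
\]

\subsection{Preliminaries and Notations}
We write $B(x,\delta)$ for a closed ball, $\B=B(0,1)$, and $d_C$ for the distance to a set $C$. The \emph{signed distance} to the constraint set is
\[
\sd(t,x)=d_{\Omega(t)}(x)-d_{\R^n\setminus\Omega(t)}(x).
\]
If $\partial\Omega(t)\neq\emptyset$, then $\sd(t,\cdot)$ is $1$-Lipschitz, its absolute value is $d_{\partial\Omega(t)}$, and it is negative exactly on $\inte\Omega(t)$.

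For $g\in L^1_{\rm loc}(\R^+;\R^+)$, let $\theta_g(\sigma)$ be the supremum of the integrals of $g$ over sets of measure at most $\sigma$. We write $g\in\Lloc$ if $\theta_g(\sigma)\to0$ as $\sigma\to0$. A set-valued map $\Phi$ is $L$-\emph{Lipschitz} if $\Phi(x)\subset\Phi(y)+L|x-y|\B$ for all $x,y$. An $F$-\emph{trajectory} is a locally absolutely continuous solution of $x'(t)\in F(t,x(t))$ a.e. It is \emph{feasible} if $x(t)\in\Omega(t)$ for all $t$ in its domain.

The following theorem is classical; see \cite[Section 10.4]{AF} and \cite[Chapter 2]{Vinter}.

\begin{prop}[Filippov, Wa\.zewski]\label{FW}
Let $F:[S,T]\times\R^n\rightsquigarrow\R^n$ have nonempty closed values and be measurable in $t$. Suppose that $F(t,\cdot)$ is $\varphi(t)$-Lipschitz and that $F(t,x)\subset c(t)(1+|x|)\B$ for a.e.\ $t$ and all $x$, with $\varphi$ and $c$ integrable.
\begin{enumerate}
\item[(a)] Let $y$ be absolutely continuous, and let $d_{F(t,y(t))}(y'(t))\le g(t)$ a.e., with $g$ integrable. For every $x_0$ there is an $F$-trajectory $x$ with $x(S)=x_0$ and
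\[
|x(t)-y(t)|\le e^{\int_S^t\varphi}\Big(|x_0-y(S)|+\int_S^tg\Big)\qquad\forall t\in[S,T].
\]
\item[(b)] Every $\co F$-trajectory is a uniform limit of $F$-trajectories with the same initial point.
\end{enumerate}
\end{prop}

We also use the measurable selection theorem in the following form \cite[Section 2.3]{Vinter}. If $g(t,u)$ is Lebesgue--Borel measurable on the graph of $U$, then $t\rightsquigarrow g(t,U(t))$ is measurable, and each of its measurable selections equals $g(t,u(t))$ a.e.\ for some control $u(t)\in U(t)$.

\section{Controllability}\label{sec:3}

\begin{assumptions}\label{ass:h}
There are constants $\theta\in\,]0,1[$ and $\Lambda,L>0$ such that:
\begin{enumerate}
\item each $h_i(t,\cdot)$ is of class $C^1$, with $|\nabla h_i(t,x)|\le\Lambda$ and
\[
|\nabla h_i(t,x)-\nabla h_i(t,y)|\le\Lambda|x-y|^\theta\qquad\forall t,x,y;
\]
\item $\Omega:\R^+\rightsquigarrow\R^n$ has nonempty values and is $L$-Lipschitz.
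\end{enumerate}
\end{assumptions}

Here $\nabla$ is the gradient in $x$. We fix a \emph{shrinking speed} of $\Omega$, that is, a number $\ell\in[0,L]$ with
\begin{equation}\label{shrink}
\Omega(s)\subset\Omega(t)+\ell(t-s)\B\qquad\text{for }s\le t.
\end{equation}
One may always take $\ell=L$, and one may take $\ell=0$ if $\Omega$ is constant or increasing. For a set-valued map $F:\R^+\times\R^n\rightsquigarrow\R^n$, the \emph{inward pointing condition} is the following. There are $\delta,r>0$ such that, for all $t\ge0$ and $\xi\in\partial\Omega(t)$, some $v\in\co F(t,\xi)$ satisfies
\begin{equation}\label{IP}
\langle\nabla h_i(t,\xi),v\rangle+\ell\,|\nabla h_i(t,\xi)|\le-r\qquad\forall i\in I(t,\xi),
\end{equation}
where $I(t,\xi)=\{i:\partial\Omega_i(t)\cap B(\xi,\delta)\ne\emptyset\}$. Condition (3.1) of \cite{Basco} is \eqref{IP} without its second term. That term cannot be dropped.

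\begin{example}\label{ex}
Let $n=m=1$ and
\[
h_1(t,x)=x+t,\quad U=[0,1],\quad{\bf f}=-1+(1-t)^+u,\quad{\bf L}=-u.
\]
The data ${\bf f},{\bf L}$ are bounded, independent of $x$ and Lipschitz in $t$. The set $\Omega(t)=\,]-\infty,-t]$ is $1$-Lipschitz, and the velocity $v=-1$ gives $\langle\nabla h_1,v\rangle=-1$. So all hypotheses of Theorems 4.1 and 5.1 of \cite{Basco} hold, with $F(t,x)={\bf f}(t,x,U)$. The control $u=0$ is feasible from every point of $\Omega(t)$. Relaxation changes nothing, since the data are affine in $u$.

Along any trajectory, $(x(t)+t)'=(1-t)^+u(t)\ge0$. From $x(0)=0$, feasibility therefore means $u=0$ a.e.\ on $[0,1]$. No trajectory from this point enters the interior of $\Omega(t)$, contrary to \cite[Theorem 4.1]{Basco}. Moreover $V(0,0)=-e^{-\lambda}/\lambda$. From $x(0)=-a^2/2$, with $0<a<1$, the control $u=\mathbf 1_{[1-a,\infty[}$ is feasible, so
\[
V(0,-a^2/2)\le V(0,0)-ae^{-\lambda}.
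\]
Hence $V(0,\cdot)$ is not Lipschitz for any $\lambda>0$, contrary to \cite[Theorem 5.1]{Basco}. Here $\ell=1$, and \eqref{IP} holds if $\ell$ is replaced by any smaller number.
\end{example}

The later sections use only the following consequence of \eqref{IP}, which makes sense for any $\Omega$ with nonempty closed values.

\begin{definition}\label{def:C}
The pair $(F,\Omega)$ satisfies \emph{Condition} (C) if either $\Omega\equiv\R^n$, or $\sd$ is finite and the following hold.
\begin{enumerate}
\item[(C1)] $\sd$ is Lipschitz in $t$, uniformly in $x$.
\item[(C2)] There is $\eps>0$ such that, for all $t\ge0$ and $\xi\in\partial\Omega(t)$, some $v\in\co F(t,\xi)$ satisfies
\begin{equation}\label{C2}
\sd(s+a,y+av)\le\sd(s,y)-\eps a
\end{equation}
for all $s\in[t,t+\eps]$, $y\in B(\xi,\eps)$ and $a\in[0,\eps]$.
\end{enumerate}
\end{definition}

\begin{prop}[Inward Pointing Condition]\label{prop:C}
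Consider Assumptions \ref{ass:h}, and suppose that $F(t,\xi)\subset M\B$ for all $t\ge0$ and $\xi\in\partial\Omega(t)$. Then \eqref{IP} implies Condition {\rm(C)}.
\end{prop}

\begin{proof}
Suppose $\Omega\not\equiv\R^n$. Below, ``small'' refers to thresholds that depend only on $\theta,\Lambda,L,M,r,\delta$. By Assumptions \ref{ass:h},
\begin{equation}\label{taylor}
h_i(t,z)+\langle\nabla h_i(t,z),e\rangle-\Lambda|e|^{1+\theta}\le h_i(t,z+e)\le\Lambda\,d_{\Omega(t)}(z+e).
\end{equation}
Every $z\in\partial\Omega(t)$ lies on some $\partial\Omega_i(t)$. For each such $i$ we have $h_i(t,z)=0$ and, by \eqref{IP}, $|\nabla h_i(t,z)|\ge r/M$. Let $\nu_i(t,z)$ be the unit vector in the direction of this gradient.

(i) \emph{Proof of} (C1). For such $z$ and $i$, and for small $\sigma>0$, \eqref{taylor} gives
\[
d_{\Omega(t)}(z+\sigma\nu_i(t,z))\ge\frac{\sigma r}{2M\Lambda}.
\]
Let $|t-s|>0$ be small and take $\sigma=3M\Lambda L|t-s|/r$. The distance above then exceeds $L|t-s|$, so $z+\sigma\nu_i(t,z)\notin\Omega(s)$. Every point of $\Omega(s)\setminus\Omega(t)$ is within $L|t-s|$ of $\partial\Omega(t)$. Hence every point outside $\Omega(t)$ is within $L|t-s|+\sigma$ of a point outside $\Omega(s)$. Subdividing time intervals, we find that the complement of $\Omega(t)$ is never empty and is Lipschitz in $t$. This proves (C1).

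(ii) \emph{Segments at nearby times.} Fix $t$, $\xi$ and $v$ as in \eqref{IP}, and put
\[
\kappa=\frac r{4\Lambda},\qquad W=v+(\ell+\kappa)\B,\qquad R=M+L+2\kappa.
\]
We claim that, for small $\sigma\in\,]0,1]$ and $L|s-t|\le\sigma^2$, a segment in $B(\xi,\sigma)$ that starts in $\Omega(s)$ with a velocity in $W$ stays in $\Omega(s)$.

Let $w\in W+\kappa\B$, so that $|w|\le R$. For $i\in I(t,\xi)$ we have $\langle\nabla h_i(t,\xi),w\rangle\le-r/2$, hence $\langle\nabla h_i(t,\cdot),w\rangle\le0$ on $B(\xi,(R+2)\sigma)$. For the other indices this ball lies in $\Omega_i(t)$. Thus $z'+\sigma w\in\Omega(t)$ for all $z'\in\Omega(t)\cap B(\xi,2\sigma)$. Any $z\in\Omega(s)\cap B(\xi,\sigma)$ is within $\sigma^2$ of such a $z'$, so $d_{\Omega(s)}(z+\sigma w)\le2\sigma^2$. If also $z\in\partial\Omega_i(s)$, then \eqref{taylor} yields, for small $\sigma$,
\[
\langle\nabla h_i(s,z),w\rangle\le2\Lambda\sigma+\Lambda R^{1+\theta}\sigma^\theta<\kappa r/M\le\kappa|\nabla h_i(s,z)|.
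\]
For $w\in W$, apply this to $w+\kappa\nu_i(s,z)$ to get $\langle\nabla h_i(s,z),w\rangle<0$. So the segment cannot leave $\Omega(s)$ at $z$, and the claim follows.

(iii) \emph{Proof of} (C2). Fix such a $\sigma$. Let $y\in\Omega(s)$, with $|y-\xi|$, $s-t\ge0$ and $a\ge0$ small. By \eqref{shrink} there is $y'\in\Omega(s+a)$ with $|y'-y|\le\ell a$. Then $y+a(v+\kappa\B)\subset y'+aW$, and (ii) gives
\begin{equation}\label{cone}
y+a(v+\kappa\B)\subset\Omega(s+a).
\end{equation}
Now let $(s,y)$ be any point close to $(t,\xi)$ with $s\ge t$. By (C1), $|\sd(s,y)|$ is small. If $y\in\Omega(s)$, apply \eqref{cone} to every point of the ball $B(y,|\sd(s,y)|)\subset\Omega(s)$. Otherwise, apply it to a point of $\Omega(s)$ nearest to $y$. In both cases $\sd(s+a,y+av)\le\sd(s,y)-\kappa a$.
\end{proof}

\begin{rema}\label{rem:C}
The term $\ell|\nabla h_i|$ was needed only to reach \eqref{cone}. So (C) holds under the hypotheses of \cite{Basco} whenever \eqref{cone} holds, with uniform constants, for some $v\in\co F(t,\xi)$. This covers the other natural correction. Suppose that the $h_i$ are $C^1$ in $(t,x)$ with bounded, uniformly continuous differentials, and that $v$ can be chosen with
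\[
\partial_th_i(t,\xi)+\langle\nabla h_i(t,\xi),v\rangle\le-r\qquad\text{whenever }h_i(t,\xi)\ge-\delta.
\]
Then \eqref{cone} follows, for small $\kappa$, from the mean value theorem.
\end{rema}

\section{Viability and Distance Estimates}\label{sec:4}

\begin{assumptions}\label{ass:F}
There are $M\ge1$, $\eta>0$, $c\in L^1_{\rm loc}(\R^+;\R^+)$ and $\varphi,\gamma\in\Lloc$ such that:
\begin{enumerate}
\item $F$ has nonempty closed values, is measurable in $t$, and satisfies $F(t,x)\subset c(t)(1+|x|)\B$ for a.e.\ $t$ and all $x$;
\item $F(t,\cdot)$ is $\varphi(t)$-Lipschitz for all $t\ge0$;
\item for all $0\le s\le t$ and $x\in\partial\Omega(s)+\eta\B$,
\begin{equation}\label{near}
F(s,x)\subset M\B,\qquad F(s,x)\subset F(t,x)+\Big(\int_s^t\gamma\Big)\B.
\end{equation}
\end{enumerate}
\end{assumptions}

These follow from Assumptions 4.1 of \cite{Basco}. The next lemma contains the whole construction.

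\begin{lemm}[One Step]\label{step}
Consider Assumptions \ref{ass:F} and Condition {\rm(C)}. There are $\Delta>0$ and $A>1$ with the following property. Let $0<t_1-t_0\le\Delta$, let $\hat x$ be a $\co F$-trajectory on $[t_0,t_1]\subset\R^+$, and let $x_0\in\Omega(t_0)$ and $\varrho>0$ satisfy
\[
|x_0-\hat x(t_0)|\le\varrho,\qquad d_{\Omega(t)}(\hat x(t))\le\varrho\quad\forall t\in[t_0,t_1].
\]
Then there is an $F$-trajectory $x$ on $[t_0,t_1]$ with $x(t_0)=x_0$, $\|x-\hat x\|_\infty\le A\varrho$, and $x(t)\in\inte\Omega(t)$ for all $t\in\,]t_0,t_1]$.
\end{lemm}

\begin{proof}
By (C1) we may decrease $\eps$ so that $\eps\le1$ and \eqref{near} holds for all $(s,x)$ in every cylinder $[\tau,\tau+\eps]\times B(\xi,\eps)$ with $\xi\in\partial\Omega(\tau)$. (If $\Omega\equiv\R^n$, take $\eps=1$.) Choose $\Delta>0$ with
\begin{equation}\label{Delta}
(M+1)\Delta<\eps,\qquad\theta_\gamma(\Delta)+M\theta_\varphi(\Delta)\le\eps/16.
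\end{equation}
In particular $e^{\theta_\varphi(\Delta)}\le2$.

1) \emph{Where to pause.} Proposition \ref{FW}(b), followed by (a), gives an $F$-trajectory $\bar x$ with $\bar x(t_0)=x_0$ and $\|\bar x-\hat x\|_\infty\le3\varrho$. Thus $\sd(t,\bar x(t))\le4\varrho$ on $[t_0,t_1]$. The length of the pause will be
\[
p=\min\{\Delta,\,16\varrho/\eps\}.
\]
If $\sd(t,\bar x(t))<-p$ for all $t$, which includes the case $\Omega\equiv\R^n$, take $x=\bar x$. Otherwise let $\tau$ be the first time at which $\sd(\tau,\bar x(\tau))\ge-p$, and put $\mu=-\sd(\tau,\bar x(\tau))$. Then $0\le\mu\le p$, and $\bar x(t)\in\inte\Omega(t)$ for $t\in\,]t_0,\tau]$. We keep $x=\bar x$ on $[t_0,\tau]$.

Choose $\xi\in\partial\Omega(\tau)$ with $|\bar x(\tau)-\xi|=\mu$, and let $v\in\co F(\tau,\xi)$ be given by (C2). The speed of $\bar x$ is at most $M$ while it stays in $B(\xi,\eps)$, and $\mu+M\Delta<\eps$. So $\bar x$ stays in this ball on $[\tau,t_1]$.

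2) \emph{Switching.} Write $v=\sum_j\alpha_jv_j$ as a finite convex combination of points $v_j\in F(\tau,\xi)$, and put $q=1-\eps/(16M)$. Cut each interval $]q^{i+1},q^i]$, $i\ge0$, into pieces of relative lengths $\alpha_j$, and let $\omega=v_j$ on the $j$-th piece. The mean of $\omega$ on each of these intervals is $v$. Hence, for $q^{i+1}<a\le q^i$,
\begin{equation}\label{chatter}
\Big|\int_0^a\omega-av\Big|\le2M(a-q^{i+1})\le2M(1-q)a=\frac\eps8\,a.
\end{equation}

3) \emph{The corrected trajectory.} For $t\in[\tau,t_1]$ define
\[
a(t)=\min\{t-\tau,\,p\},\qquad y(t)=\bar x(t-a(t))+\int_0^{a(t)}\omega.
\]
Let $z(s)=\xi$ for $s<\tau+p$, and $z(s)=\bar x(s-p)$ afterwards. In both ranges, for a.e.\ $s$,
\[
y'(s)\in F(s-a(s),z(s)),\qquad|y(s)-z(s)|\le\mu+Ma(s).
\]
By \eqref{near} and the Lipschitz continuity of $F(s,\cdot)$,
\[
d_{F(s,y(s))}(y'(s))\le\int_{s-a(s)}^s\gamma+\varphi(s)\big(\mu+Ma(s)\big).
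\]
Since $a(\cdot)$ is nondecreasing, Fubini's theorem and \eqref{Delta} bound the integral of the right-hand side over $[\tau,t]$ by
\[
a(t)\theta_\gamma(\Delta)+\big(\mu+Ma(t)\big)\theta_\varphi(\Delta)\le\frac\eps{16}\big(\mu+a(t)\big).
\]
Proposition \ref{FW}(a) now gives an $F$-trajectory $x$ on $[\tau,t_1]$ with $x(\tau)=\bar x(\tau)$ and $|x(t)-y(t)|\le\frac\eps8(\mu+a(t))$. Write $a=a(t)$. Together with \eqref{chatter}, this shows that
\begin{equation}\label{key}
|x(t)-\bar x(t-a)-av|\le\frac\eps4(\mu+a).
\end{equation}
In particular $|x(t)-\bar x(t)|\le(2M+1)p$, so the distance estimate holds with $A=3+16(2M+1)/\eps$.

4) \emph{Feasibility.} By \eqref{C2} and \eqref{key},
\[
\sd(t,x(t))\le\sd\big(t-a,\bar x(t-a)\big)-\eps a+\frac\eps4(\mu+a).
\]
If $\tau<t\le\tau+p$, the first term on the right is $-\mu$ and $a>0$, so the sum is negative. If $t>\tau+p$, then $p<\Delta$, hence $a=p=16\varrho/\eps$. The sum is then at most $4\varrho-\eps p/2=-4\varrho$, which is again negative.
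\end{proof}

\begin{theo}[Viability and Neighboring Trajectories]\label{NFT}
Consider Assumptions \ref{ass:F} and Condition {\rm(C)}. There are $A>1$ and $K_0>0$ such that the following hold for all $t_0\ge0$ and $x_0\in\Omega(t_0)$.
\begin{enumerate}
\item[(i)] There is a feasible $F$-trajectory on $[t_0,\infty[$ starting from $x_0$.
\item[(ii)] Let $\hat x$ be a $\co F$-trajectory on $J=[t_0,T]$ or on $J=[t_0,\infty[$, and let $\varrho>0$ satisfy $|x_0-\hat x(t_0)|\le\varrho$ and $d_{\Omega(t)}(\hat x(t))\le\varrho$ on $J$. Then there is an $F$-trajectory $x$ on $J$ with $x(t_0)=x_0$, $x(t)\in\inte\Omega(t)$ for $t>t_0$, and
\[
|x(t)-\hat x(t)|\le Ae^{K_0(t-t_0)}\varrho\qquad\forall t\in J.
\]
\end{enumerate}
\end{theo}

\begin{proof}
(i) Proposition \ref{FW}(a), with $y$ constant, gives an $F$-trajectory on $[t_0,t_0+\Delta]$ starting from $x_0$. Lemma \ref{step}, with $\varrho$ large enough, makes it feasible. Repeat from its endpoint.

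(ii) For $j=0,1,\dots$ apply Lemma \ref{step} on $J\cap[t_0+j\Delta,t_0+(j+1)\Delta]$, from the point already reached and with $A^j\varrho$ in place of $\varrho$. On this interval $|x-\hat x|\le A^{j+1}\varrho$. Take $K_0=(\ln A)/\Delta$.
\end{proof}

\begin{rema}
The conclusion of \cite[Theorem 4.1]{Basco} is the case $x_0=\hat x(t_0)$ of (ii), with $\beta=Ae^{K_0(T-t_0)}$. The conclusion of \cite[Theorem 4.2]{Basco} is the case in which $\hat x$ is feasible and $\varrho=|x_0-\hat x(t_0)|$.
\end{rema}

\section{Lipschitz Continuity and Relaxation}\label{sec:5}

We return to problem $(\mathcal P)$. Put ${\bf g}=({\bf f},{\bf L})$ and
\[
F(t,x)={\bf f}(t,x,U(t)),\qquad G(t,x)={\bf g}(t,x,U(t)).
\]
The following hypotheses are implied by Assumptions 5.1 of \cite{Basco}.

\begin{assumptions}\label{ass:fL}
\
\begin{enumerate}
\item For every $x$, the map ${\bf g}(\cdot,x,\cdot)$ is Lebesgue--Borel measurable, and all the sets $G(t,x)$ are closed.
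\item There are $k\in\Lloc$ and $c\in L^1_{\rm loc}(\R^+;\R^+)$ such that, for all $t\ge0$, $x,y\in\R^n$ and $u\in U(t)$,
\[
|{\bf g}(t,x,u)-{\bf g}(t,y,u)|\le k(t)|x-y|,\qquad|{\bf g}(t,x,u)|\le c(t)(1+|x|).
\]
\item $G$ satisfies Assumption \ref{ass:F}(3) for some $M$, $\eta$ and $\gamma\in\Lloc$.
\item $\limsup_{t\to\infty}\frac1t\int_0^tc<\infty$.
\end{enumerate}
\end{assumptions}

The \emph{relaxed problem} $(\mathcal P^\star)$ has the same state constraints. Its controls are $w=(u_0,\dots,u_n,\alpha_0,\dots,\alpha_n)$, with $u_j\in U(s)$, $\alpha_j\ge0$ and $\sum_j\alpha_j=1$, and its data are
\[
({\bf f}^\star,{\bf L}^\star)(s,x,w)=\sum_{j=0}^n\alpha_j\,{\bf g}(s,x,u_j).
\]
Its value function is denoted by $V^\star$. Both value functions are considered on $\mathcal Q_\Omega=\{(t,x):t\ge0,\ x\in\Omega(t)\}$.

\begin{theo}\label{main}
Consider Assumptions \ref{ass:fL}. Suppose that Assumptions \ref{ass:h} and \eqref{IP} hold or, more generally, that $(F,\Omega)$ satisfies Condition {\rm(C)}. Then there are $b>1$ and $K>0$ such that, for every $\lambda>K$, the functions $V$ and $V^\star$ are finite on $\mathcal Q_\Omega$ and:
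\begin{enumerate}
\item[(i)] $V^\star(t,\cdot)$ is $be^{-\lambda t}$-Lipschitz on $\Omega(t)$ for every $t\ge0$;
\item[(ii)] $V^\star(t,x(t))\to0$ as $t\to\infty$ along every feasible trajectory of $(\mathcal P)$ or $(\mathcal P^\star)$;
\item[(iii)] $V^\star=V$ on $\mathcal Q_\Omega$.
\end{enumerate}
\end{theo}

The constant in (i) is smaller than the constant $be^{-(\lambda-K)t}$ stated in \cite{Basco}.

\begin{proof}
By Proposition \ref{prop:C} we may assume (C). Consider in $\R^{n+1}$ the constrained inclusion
\[
(x,z)'(s)\in G(s,x(s)),\qquad(x(s),z(s))\in\Omega(s)\times\R.
\]
It satisfies Assumptions \ref{ass:F}. It also satisfies (C): the signed distance does not depend on $z$, and every $v\in\co F(t,\xi)$ is the first component of a point of $\co G(t,\xi)$. By measurable selection, its trajectories are generated by controls of $(\mathcal P)$. Let $A$ and $K_0$ be the constants that Theorem \ref{NFT} gives for this inclusion; they do not depend on $\lambda$. Choose $a_1,a_2>0$ with $\int_0^tc\le a_1t+a_2$ for all $t$. Put
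\[
K=\max\{2K_0,a_1\},\qquad b=2A,
\]
and let $\lambda>K$.

Let $E(s)=\exp\int_0^sc$. Since $\lambda>a_1$, an integration by parts shows that $e^{-\lambda s}E'(s)$ is integrable on $\R^+$. For a relaxed trajectory-control pair $(x,w)$ starting from $(t_0,x_0)$, Gronwall's lemma gives $1+|x(s)|\le(1+|x_0|)E(s)$. Hence
\begin{equation}\label{tail}
\int_t^\infty e^{-\lambda s}|{\bf L}^\star(s,x(s),w(s))|\,ds\le(1+|x_0|)\int_t^\infty e^{-\lambda s}E'(s)\,ds\qquad\forall t\ge t_0.
\end{equation}
Feasible ordinary pairs exist by Theorem \ref{NFT}(i), and they are also relaxed pairs. So $-\infty<V^\star\le V<\infty$ on $\mathcal Q_\Omega$. If $x$ is a feasible trajectory from $(t_0,x_0)$, then \eqref{tail} applies to every feasible continuation of $x|_{[t_0,t]}$. Its right-hand side therefore bounds $|V^\star(t,x(t))|$, and (ii) follows.

Now let $x_0,x_1\in\Omega(t)$ and $\varrho>|x_1-x_0|$. Take any feasible relaxed pair $(\hat x,\hat w)$ from $(t,x_0)$, and put $\hat z(s)=\int_t^s{\bf L}^\star(\sigma,\hat x(\sigma),\hat w(\sigma))\,d\sigma$. Then $(\hat x,\hat z)$ is a feasible $\co G$-trajectory. Theorem \ref{NFT}(ii) gives a feasible $G$-trajectory $(x,z)$ starting from $(x_1,0)$ at time $t$, with
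\[
|z(s)-\hat z(s)|\le Ae^{K_0(s-t)}\varrho\qquad\forall s\ge t.
\]
Integrating by parts, we find that the two costs differ by
\[
\int_t^\infty e^{-\lambda s}(z-\hat z)'\,ds=\lambda\int_t^\infty e^{-\lambda s}(z-\hat z)\,ds\le\frac{\lambda A}{\lambda-K_0}\,e^{-\lambda t}\varrho\le be^{-\lambda t}\varrho.
\]
Take the infimum over $(\hat x,\hat w)$ and let $\varrho\downarrow|x_1-x_0|$. This yields
\[
V^\star(t,x_1)\le V(t,x_1)\le V^\star(t,x_0)+be^{-\lambda t}|x_1-x_0|.
\]
The case $x_1=x_0$ is (iii), and exchanging $x_0$ and $x_1$ gives (i).
\end{proof}

\begin{coro}
Under the hypotheses of Theorem \ref{main}, let $\lambda>K$ and suppose that $|{\bf g}(t,x,u)|\le N$ for all $t$, $x$ and $u\in U(t)$. If $s\le t$ and $x_0\in\Omega(s)\cap\Omega(t)$, then
\[
|V(s,x_0)-V(t,x_0)|\le(b+1)Ne^{-\lambda s}(t-s).
\]
\end{coro}

\begin{proof}
The value $V(s,x_0)$ is the infimum, over feasible pairs on $[s,t]$ starting from $x_0$, of the cost on $[s,t]$ plus $V(t,x(t))$. That cost has absolute value at most $Ne^{-\lambda s}(t-s)$, and $|x(t)-x_0|\le N(t-s)$. Apply (i) and (iii).
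\end{proof}

\section*{Conclusions}
For a moving constraint set, a purely spatial inward pointing condition guarantees neither interior trajectories nor a Lipschitz value function. Once the motion of the set is taken into account, as in \eqref{IP} or Remark \ref{rem:C}, the remaining hypotheses of \cite{Basco} are sufficient. Viability and the linear distance estimate then come from one paused trajectory, repeated on intervals of a fixed length. For large discount factors, Lipschitz continuity and the absence of a relaxation gap follow from one inequality.

\end{document}
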